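\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\bs}{\boldsymbol}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bmu}{\bs{\mu}}
\newcommand{\tmu}{\tilde{\bs{\mu}}}
\newcommand{\bw}{\bs{w}}
\newcommand{\bx}{\bs{x}}
\newcommand{\bv}{\bs{v}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bz}{\bs{z}}
\newcommand{\bg}{\bs{g}}
\newcommand{\bc}{\bs{c}}
\newcommand{\bt}{\bs{t}}
\newcommand{\bY}{\bs{Y}}
\newcommand{\bD}{\bs{D}}
\newcommand{\bDel}{\bs{\Delta}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}

\title{Strong-Adversarial Examples That Exist but Cannot Be Found:\\ A Square-Root Law for White-Box Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

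\begin{document}
\maketitle

\begin{abstract}
A strong-adversarial example fools a classifier while leaving the true class signal almost unchanged. For $d$-dimensional Gaussian mixture data with an unknown signal, and perturbations as large as the noise, eliminating such examples takes order $d^2$ training samples. To construct one, however, an attacker must also know something about the signal. We determine how much. Consider a computationally unbounded attacker who sees the classifier's weights, holds $m$ labeled samples, and receives $b$ bits of advice from someone who knows the truth. Up to a factor of $\log^3 d$, the training sample size needed to defeat this attacker is $\min\{d^2,\ d(1+\sqrt m+b)\}$. The upper bound is attained by linear classifiers, whatever prior knowledge the two sides share, and the lower bound holds for all classifiers. In particular, a single learning rule with a nearly linear number of samples defeats every short attack program, for every signal. The proof rests on a general theorem: any subgaussian estimator can be converted into one whose error cannot be located by inspecting the estimate. The Bayes estimate lacks this property, and can be broken without extra data at sample sizes up to order $d^{5/3}$.
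\end{abstract}

\section{Introduction}

Accurate classifiers can be misled by small, carefully chosen changes to their inputs \citep{Szegedy,Goodfellow}. Since many defenses fail once their details are known \citep{Athalye}, it is customary to evaluate a defense against a white-box attacker, who sees the whole model. Theory usually goes one step further, and counts an input as lost whenever a harmful perturbation \emph{exists}. By that standard, robustness can be impossible \citep{Shafahi} or can require much more data than accuracy does \citep{Schmidt}.

\citet{ShiDing} pointed out that a perturbation which changes the real class signal should not count as an attack. Their \emph{strong-adversarial examples} are allowed only a small component along the signal direction. On Gaussian mixture data, the ideal classifier resists such perturbations even when their length is of order $\sqrt d$. A trained linear classifier matches it only if its direction is accurate to $o(1/\sqrt d)$, which generically takes more than $d^2$ samples, whereas accuracy takes order $d$. They suggested that robust learning therefore has to draw on human knowledge of the problem. \citet{Vilucchio} computed the limiting rates of such label-preserving examples when the sample size is proportional to $d$, and found that overlap with the true signal is too imperfect in that regime to remove them.

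The definition of a strong-adversarial example refers to the true signal, which the weights do not reveal. The attacker thus faces a learning problem too. A gradient step will change the prediction, but it gives a strong-adversarial example only if it points in a direction where the classifier is \emph{wrong}. So how much must an attacker know in order to find the examples that exist?

In this paper, we answer this question up to logarithmic factors. Suppose that the attacker has $m$ labeled samples, may propose $K$ perturbations of length at most $\varepsilon$, and wins if any one of them works. The number of training samples needed for defense is
\begin{equation}\label{eq:nstar}
n^*=d+\min\big\{d\varepsilon^2,\ \ \varepsilon\sqrt{dm}+\varepsilon^2\log(2K)\big\}.
\end{equation}
Between $n^*$ and $d\varepsilon^2$ samples, strong-adversarial examples are abundant, and yet the attacker does essentially no better than against the ideal classifier. The published classifier is an ordinary fixed halfspace, and no computational assumption is made.

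The main difficulty is prior knowledge. An attack may incorporate arbitrary beliefs about the signal, such as sparsity, and use them to infer from the weights where the weights are wrong. Applying Bayes' rule with the same beliefs does not prevent this. Our main tool is an estimator that does. Its construction is not tied to Gaussian mixtures, and it also applies to nonlinear classifiers built on a fixed feature map.

Section~\ref{sec:theo} defines the attacks and establishes \eqref{eq:nstar}. Section~\ref{sec:def} analyzes two standard defenses, adversarial training and Bayesian estimation. Section~\ref{sec:disc} relates the results to earlier work and describes their limits. The longer proofs are in the Appendix.

\section{Attack Rates Analysis of Published Classifiers}\label{sec:theo}

We first define attacks with limited knowledge, and reduce their success to the task of locating an estimation error. We then construct estimates whose error is hard to locate, and derive the attack rates.

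\subsection{Definition of Attacks with Limited Knowledge}

We use the balanced, centered Gaussian mixture with unit noise in dimension $d\ge2$. A labeled sample is $(\bx,y)$, where $y$ is uniform on $\{-1,1\}$ and $\bx=y\bmu+\bg$ with independent $\bg\sim N(\bs0,\bs I_d)$. The signal direction is $\bmu_0=\bmu/\norm{\bmu}$. The \emph{signed mean} of $k$ samples is the average of their vectors $y\bx$, and has distribution $N(\bmu,\bs I_d/k)$.

A \emph{learning rule} maps $n$ samples, possibly at random, to a published description of a classifier $C:\mathbb R^d\to\{-1,1\}$. It is \emph{linear} if it publishes a vector $\bw$ and predicts $1$ exactly when $\bw\cdot\bx>0$. Throughout, spaces are standard Borel, maps are measurable, and $\log$ is the natural logarithm.

\begin{defi}[\citealp{ShiDing}]
A perturbation $\bv$ is \emph{admissible} if $\norm{\bv}\le\varepsilon$ and $|\bv\cdot\bmu_0|\le\delta$. The strong-adversarial-error rate $p_{s\text{-}err}$ is the probability that $C(\bx+\bv)\ne y$ for some admissible $\bv$.
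\end{defi}

For $\delta\le\varepsilon$, the ideal classifier $\bw=\bmu$ has rate $p^{id}(\bmu)=\Phi(\delta-\norm{\bmu})$, where $\Phi$ is the standard Gaussian distribution function. This is our benchmark.

\begin{defi}
An \emph{$(m,K)$-attack} $\A$ is a possibly randomized map. It receives the published classifier, $m$ fresh labeled samples and a fresh labeled test point $(\bx,y)$. It returns vectors $\bv_1,\dots,\bv_K$ of norm at most $\varepsilon$. Its \emph{attack rate} $p_\A(\bmu)$ is the probability, over all data and random choices, that some $\bv_a$ is admissible and satisfies $C(\bx+\bv_a)\ne y$.
\end{defi}

The attack may use unlimited computation. An attacker who puts $b$ adaptive yes-or-no questions to a human who knows $\bmu$ is covered by $K=2^b$, because the list can contain one proposal for each sequence of answers.

\begin{lem}\label{lem:red}
Let $\norm{\bmu}\ge1$, let $\bw$ be the output of a linear rule, and put $U=\max_a|\bv_a\cdot(\bmu-\bw)|$. Then
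\[
p_\A(\bmu)-p^{id}(\bmu)\le2\sqrt{2\E\norm{\bmu-\bw}+\E U}.
\]
The same holds with the left side and both expectations averaged over a prior on $\bmu$.
\end{lem}

\begin{proof}
Write $r=\norm{\bmu}$ and $Z=(|\bx\cdot(\bmu-\bw)|+U)/r$. A successful proposal has $y\bw\cdot(\bx+\bv_a)\le0$ and $|\bv_a\cdot\bmu|\le r\delta$. These imply $y\bmu_0\cdot\bg\le\delta-r+Z$. Hence $p_\A\le p^{id}+\tau+\E Z/\tau$ for every $\tau>0$. Since $\bx$ is independent of $\bw$ given $\bmu$, we have $\E Z\le2\E\norm{\bmu-\bw}+\E U$. Now optimize $\tau$.
\end{proof}

\subsection{Estimates Whose Error Cannot Be Located}

An estimate with standard error $s$ in each direction has an error of length about $s\sqrt d$. We want its error to remain of order $s$ along every direction that can be computed from the estimate itself.

We treat this problem in general form. Let $\omega$ be an unknown task. Its target $\bmu=\bmu(\omega)$ lies in a compact convex subset $\mathcal B$ of a separable Hilbert space. Fix $s>0$, $d\ge2$ and an integer $T\ge1$, and put $L=\lceil\log_2d\rceil$. Given $\omega$, suppose that the following objects are all independent:
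\begin{itemize}
\item estimates $\bY_0,\dots,\bY_L$ that satisfy, for every vector $\bs h$,
\begin{equation}\label{eq:sg}
\E\big[e^{\bs h\cdot(\bY_\ell-\bmu)}\mid\omega\big]\le e^{s^2\norm{\bs h}^2/2},
\qquad \E\big[\norm{\bY_\ell-\bmu}^2\mid\omega\big]\le ds^2;
\end{equation}
\item the attacker's data $S'$, whose dependence on $\omega$ is arbitrary;
\item spare data sets $S_1,\dots,S_{T-1}$, each distributed as $S'$.
\end{itemize}
Fix also a finite set $\mathcal W$ such that every point of $\mathcal B$ is within distance $s$ of $\mathcal W$.

The idea is to keep a summary of the estimates $\bY_\ell$ and discard the rest. The summary is rewarded for explaining the differences $\bY_\ell-\bY_{\ell-1}$ and charged for its entropy, with weights that double at each level. Near the optimum, no short addition to the summary can explain much more of any difference. The doubling also makes the summary nearly independent of the noise in $\bY_L$. Summing the differences then gives the following theorem, whose proof is in Appendix~\ref{app:est}.

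\begin{thm}\label{thm:est}
For every prior on $\omega$ there is a $\mathcal W$-valued function $\bw$ of $(\bY_0,\dots,\bY_L,S_1,\dots,S_{T-1})$ with $\E\norm{\bmu-\bw}\le2s\sqrt d$ and the following property. For every $K$ and all maps $\bz_1,\dots,\bz_K$ into the unit ball,
\begin{equation}\label{eq:est}
\E\max_{a\le K}\big|\bz_a(\bw,S')\cdot(\bmu-\bw)\big|\le10\,L\,s\sqrt{\log(2K)+d/T}.
\end{equation}
\end{thm}

For directions fixed before training, the usual bound is $s\sqrt{2\log(2K)}$. Thus seeing the estimate costs at most a factor $O(\log d)$, and the attacker's data contribute the term $d/T$.

The theorem applies directly to a nonlinear score $\bmu\cdot\bs\psi(\bx)$ with a fixed feature map $\bs\psi$, as in a kernel machine. Take $\bz_a$ to be the normalized feature vector of the attacker's $a$-th input. Then \eqref{eq:est} bounds the normalized gap between the learned and target scores on any inputs the attacker produces, and $d$ is an effective dimension.

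\subsection{Attack Rates on Gaussian Mixture Data}

\paragraph{Sufficient Sample Size}
Fix $R\ge1$ and a prior on $\{1\le\norm{\bmu}\le R\}$, and let $\mathcal B$ be the ball of radius $R$. Put $\rho=L^3n^*/n$ and assume $\rho\le1/4$.

Let $\bY_0,\dots,\bY_L$ be the signed means of disjoint batches of $\lfloor n/(2L+2)\rfloor$ samples. Then \eqref{eq:sg} holds with $s^2=8L/n$. Let $S'$ consist of the attacker's $m$ samples and the test point. The remaining training data supply the spare sets for $T=1+\lfloor n/(2m+2)\rfloor$.

Condition on the attack's random choices, and apply Theorem~\ref{thm:est} with $\bz_a=\bv_a/\varepsilon$. Using also $U\le\varepsilon\norm{\bmu-\bw}$, we obtain
\begin{equation}\label{eq:comb}
2\E\norm{\bmu-\bw}+\E U\le4s\sqrt d+\varepsilon s\min\Big\{2\sqrt d,\ 10L\sqrt{\log(2K)+2d(m+1)/n}\Big\}.
\end{equation}
If the minimum in \eqref{eq:nstar} is attained by $d\varepsilon^2$, the right side is $O(s\sqrt{n^*})$. Otherwise $\varepsilon^2\log(2K)\le n^*$ and $2\varepsilon^2d(m+1)\le5(n^*)^2$, so it is $O(Ls\sqrt{n^*})$. In both cases it is $O(\sqrt\rho)$. By Lemma~\ref{lem:red}, the excess attack rate averaged over the prior is $O(\rho^{1/4})$.

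The prior can be removed by a standard minimax argument, recalled in Appendix~\ref{app:minimax}.

\begin{lem}\label{lem:minimax}
Consider a family of data distributions dominated by a $\sigma$-finite measure, a finite set of actions, and a bounded loss. If every finitely supported prior admits a rule with average risk at most $\alpha$, then one randomized rule has risk at most $\alpha$ at every parameter.
\end{lem}

For a fixed attack, we apply this with action set $\mathcal W$, the loss being the excess attack rate against the weights $\bw$ under $\bmu$. We have proved the following.

\begin{thm}\label{thm:upper}
There is an absolute constant $C_0$ such that the following hold for all $R\ge1$, $0<\alpha<1$ and $n\ge C_0\alpha^{-4}n^*\log^3d$.
\begin{enumerate}
\item[(a)] For every prior on $\{1\le\norm{\bmu}\le R\}$, there is a linear rule against which \emph{every} $(m,K)$-attack has $\E[p_\A(\bmu)-p^{id}(\bmu)]\le\alpha$.
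\item[(b)] For every $(m,K)$-attack, there is a linear rule with $p_\A(\bmu)\le p^{id}(\bmu)+\alpha$ for \emph{every} $\bmu$ with $1\le\norm{\bmu}\le R$.
\end{enumerate}
\end{thm}

In part (a) the attacker may know both the prior and the learning rule. Part (b) yields a universal defense. Let $\A$ list the outputs of all programs of at most $b$ bits, using $\bs0$ when a program does not halt or its output is invalid. This is an $(m,2^{b+1})$-attack. Hence, for $\varepsilon\le\sqrt d$ and fixed $\alpha$, one rule using $O(d(1+\sqrt m+b)\log^3d)$ samples defeats all these programs, for every such $\bmu$ and regardless of running time. With $b=\lceil\log d\rceil$, every fixed algorithm is included once $d$ is large.

\paragraph{Necessary Sample Size}
For the converse, the attacker draws a second signal $\tmu$ from the posterior given the classifier. It then uses $\bv=y(\bu-\tmu)$, so that
\[
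\bx+\bv=\bg+y(\bmu-\tmu+\bu).
\]
Suppose that exchanging $\bmu$ and $\tmu$ reverses the sign of $\bu$ in distribution. Then the classifier cannot recover $y$ from this point. The perturbation preserves the signal if $\bu\cdot\bmu\approx\tmu\cdot\bmu$. Appendix~\ref{app:lower} constructs such a vector $\bu$ from either samples or advice, and proves the following.

\begin{thm}\label{thm:lower}
For all $r\ge1$, $\delta>0$ and $0<\beta<1/2$ there is $c>0$ with the following property. Let $\bmu$ be uniform on the sphere of radius $r$, let $\varepsilon\le\sqrt d$, and let $n\le c\,n^*$. Against every learning rule, linear or not, some $(m,K)$-attack has $\E\,p_\A(\bmu)\ge1/2-\beta$. A single attack achieves this against all linear rules.
\end{thm}

Thus both parts of Theorem~\ref{thm:upper} are optimal up to the factor $\log^3d$. Taking $m$ large also shows that every rule has $\E\,p_{s\text{-}err}\ge1/2-\beta$ when $n\le cd\varepsilon^2$. In that range, the rules of Theorem~\ref{thm:upper} do have strong-adversarial examples. Table~\ref{tab} lists the consequences at the perturbation scale studied by \citet{ShiDing}.

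\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
What the attacker has besides the weights & Training samples needed\\
\midrule
Only the test point & $d$\\
$m$ labeled samples, $1\le m\le d^2$ & $d\sqrt m$\\
$b$ answers from a human, $1\le b\le d$ & $db$\\
The true signal & $d^2$\\
\bottomrule
\end{tabular}
\caption{Sample sizes for $\varepsilon$ a constant fraction of $\sqrt d$, up to logarithmic factors.}\label{tab}
\end{table}

\section{Analysis of Two Standard Defenses}\label{sec:def}

\subsection{Adversarial Training}

The rules of Theorem~\ref{thm:upper} are not explicit. When the attacker has many samples, a simple form of adversarial training \citep{Goodfellow,Madry} is already optimal.

Fix an $(m,1)$-attack and assume $\varepsilon\ge1$. Put $k=\lceil200\varepsilon^2/\alpha^4\rceil$ and $T=\lceil dk/n\rceil$. Let $\bw_1$ be the signed mean of $\lceil n/2\rceil$ samples. In round $t$, run the attack on $\bw_t$ with $m+1$ fresh samples, one serving as the test point, and write its output as $\varepsilon\bz_t$. With $\bs X_t$ the signed mean of $k$ further fresh samples, make the Kaczmarz update
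\[
\bw_{t+1}=\bw_t+\big(\bz_t\cdot(\bs X_t-\bw_t)\big)\bz_t .
\]
Publish $\bw=\bw_t$ for a uniformly random $t\in\{1,\dots,T\}$. This requires at most $T-1\le dk/n$ updates, so the data suffice if $n^2\ge2dk(m+1+k)$.

Since $\norm{\bz_t}\le1$ and the noise in $\bs X_t$ is fresh,
\[
\E\norm{\bmu-\bw_{t+1}}^2\le\E\norm{\bmu-\bw_t}^2-\E\big(\bz_t\cdot(\bmu-\bw_t)\big)^2+1/k .
\]
The initial error is at most $2d/n$, so $\E\norm{\bmu-\bw}^2\le3d/n$. Summing over $t\le T$, with the last update made only in the analysis, gives
\[
\E U^2\le\varepsilon^2\Big(\frac{2d}{nT}+\frac1k\Big)\le\frac{3\varepsilon^2}{k}\le\frac{\alpha^4}{64}.
\]
Lemma~\ref{lem:red} now gives the following result.

\begin{thm}\label{thm:train}
There is an absolute constant $C_1$ such that, if $n\ge C_1\alpha^{-4}\big(d+\varepsilon\sqrt{d(m+\varepsilon^2)}\big)$, this procedure has $p_\A(\bmu)\le p^{id}(\bmu)+\alpha$ for every $\norm{\bmu}\ge1$. It uses fewer than $n$ calls to the attack and $O(nd)$ arithmetic operations.
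\end{thm}

For $\varepsilon^2\le m\le d\varepsilon^2$ this matches Theorem~\ref{thm:lower} with no logarithmic loss. For $m=0$ and $\varepsilon=\sqrt d$ it uses $d^{3/2}$ samples, against $d\log^3d$ in Theorem~\ref{thm:upper}.

\subsection{The Bayes Estimate}

One might expect part (a) of Theorem~\ref{thm:upper} to hold for the posterior mean, since an attacker without data cannot improve on it in mean square. However, the posterior can be split between two distant explanations of the data. An attacker who identifies the split can bet on one side. The next theorem, proved in Appendix~\ref{app:bayes}, shows that this costs a polynomial factor.

\begin{thm}\label{thm:bayes}
There is an absolute constant $p_0>0$ with the following property. For all $r\ge1$ and $\delta>0$ there is $c>0$ such that, whenever $d\ge1/c$ and $d/c\le n\le c\,\varepsilon^2d^{2/3}$, some prior on $\{r\le\norm{\bmu}\le r+1\}$ satisfies:
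\begin{enumerate}
\item[(a)] some $(0,1)$-attack that is also given the signed mean of the training set has $\E\,p_\A\ge p_0$ against every learning rule;
\item[(b)] some ordinary $(0,1)$-attack has $\E\,p_\A\ge p_0$ against the rule that publishes the posterior mean.
\end{enumerate}
\end{thm}

For large $r$ the ideal rate is far below $p_0$. At $\varepsilon=\sqrt d$, the posterior mean can therefore fail with order $d^{5/3}$ samples, on a prior for which Theorem~\ref{thm:upper} succeeds with $O(d\log^3d)$. By part (a), any rule that succeeds there must withhold some of what it has learned.

\section{Discussions and Conclusions}\label{sec:disc}

We have separated the existence of strong-adversarial examples from the ability to find them. This sharpens the conclusion of \citet{ShiDing} about human knowledge. Removing the examples with $o(d^2)$ samples does require outside knowledge of the signal. Preventing their discovery requires only that the defender account for what the attacker knows. Each further bit given to the attacker costs about $\varepsilon^2$ training samples, and $m$ further samples cost about $\varepsilon\sqrt{dm}$.

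The results of \citet{Schmidt} and \citet{Vilucchio} concern existence, and so correspond to an attacker who knows the truth. Earlier work on weaker attackers mostly limits other resources. \citet{Gluch} let the attacker know the ground truth, but restrict its queries to the classifier. \citet{Garg} restrict its running time on a cryptographically constructed task. Attackers with limited samples appear, again for a cryptographic task, in \citet{Compute}. Our setting has a standard statistical model, public weights and no bound on computation.

Theorem~\ref{thm:est} is related to adaptive data analysis \citep{Dwork}. There, a curator keeps its state secret and answers queries one at a time, while here the whole estimate is released in advance. The closest work is that of \citet{Elder}, who gave curator and analyst a common prior and used error-correcting codes to defeat methods based on posterior means. Our use of codes in Theorem~\ref{thm:bayes} follows that idea. \citet{GalSmith} gave conditions under which idealized Bayesian models have no confident adversarial examples. Theorem~\ref{thm:bayes} is consistent with this, since its attack produces inputs whose true label is clear while the posterior is uncertain.

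Several ingredients of the proofs are known. Lemma~\ref{lem:info} is a form of the information bound of \citet{RussoZou}. Optimizing a potential until no test can improve it is the energy-increment method of \citet{FriezeKannan}, which also underlies multicalibration \citep{HKRR}. Choosing how much data to condition on by the pigeonhole principle is familiar from correlation rounding \citep{RT}. Exchanging the truth with a posterior sample is the Nishimori identity. The new step is the potential \eqref{eq:pot}, in which the reward at each level is bounded by the entropy charge at the preceding level.

The results have limits. We do not know whether the logarithmic factors are necessary, and the universal rule is an existence result with no guarantee of computability. Theorem~\ref{thm:est} controls sampling error around a target, so it does not remove a bias shared by all the estimates $\bY_\ell$. It would be useful to know whether trained deep networks satisfy a version of \eqref{eq:sg}, since the same separation would then hold for the part of their vulnerability that is due to finite data.

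\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:est}}\label{app:est}

We write $H$ for Shannon entropy.

\begin{lem}\label{lem:info}
Suppose that the conditional law of $\bD$ given a $\sigma$-field $\G$ satisfies $\E[e^{\bs h\cdot\bD}\mid\G]\le e^{\sigma^2\norm{\bs h}^2/2}$ for all $\bs h$. Then every finite-valued random variable $X$ satisfies
\[
\E\norm{\E[\bD\mid\G,X]}^2\le2\sigma^2H(X\mid\G).
\]
\end{lem}

\begin{proof}
Work conditionally on $\G$. Suppose that the event $\{X=x\}$ has probability $p>0$, and let $\bs b$ be the mean of $\bD$ given this event. Jensen's inequality gives $e^{\bs h\cdot\bs b}\le e^{\sigma^2\norm{\bs h}^2/2}/p$. Taking $\bs h=\bs b/\sigma^2$ yields $\norm{\bs b}^2\le2\sigma^2\log(1/p)$. Now average.
\end{proof}

\noindent{\bf The potential.}
Put $S_T=S'$ and $E_t=(\bY_0,S_1,\dots,S_t)$ for $0\le t\le T$. Define
\[
\bD_\ell=\bY_\ell-\bY_{\ell-1}\quad(1\le\ell\le L),\qquad \bD_{L+1}=\bmu-\bY_L .
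\]
A \emph{$t$-summary} is a finite-valued function $M$ of $(E_t,\bY_1,\dots,\bY_L)$. For any finite-valued $M$, set
\[
H_\ell(t,M)=H(M\mid E_t,\bY_1,\dots,\bY_{\ell-1}),\qquad
V_\ell(t,M)=\E\norm{\E[\bD_\ell\mid E_t,M]}^2,
\]
and
\begin{equation}\label{eq:pot}
F(t,M)=\sum_{\ell=1}^L2^\ell\Big(H_\ell(t,M)-\frac{V_\ell(t,M)}{16s^2}\Big).
\end{equation}

The first condition in \eqref{eq:sg} forces each $\bY_\ell$ to be unbiased, so $V_1\le\E\norm{\bD_1}^2\le2ds^2$. For $2\le\ell\le L$, let $\G$ be generated by $(\omega,E_t,\bY_1,\dots,\bY_{\ell-2})$. Given $\G$, the vector $\bD_\ell$ is a difference of two independent errors, so Lemma~\ref{lem:info} applies with $\sigma^2=2s^2$. Extra conditioning increases the mean square of a conditional mean and decreases entropy. Hence
\[
V_\ell\le\E\norm{\E[\bD_\ell\mid\G,M]}^2\le4s^2H(M\mid\G)\le4s^2H_{\ell-1}.
\]
Substituting these bounds into \eqref{eq:pot} gives
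\begin{equation}\label{eq:coercive}
F(t,M)\ge2^LH_L(t,M)-d/4.
\end{equation}

\noindent{\bf The estimate.}
Let $F_t$ be the infimum of $F(t,M)$ over $t$-summaries. A constant summary has $F\le0$, so $-d/4\le F_t\le0$. We can therefore fix $t\le T-1$ with $F_t-F_{t+1}\le d/(4T)$. Choose a $t$-summary $M$ with $F(t,M)\le\min\{0,F_t+1\}$. By \eqref{eq:coercive} and $2^L\ge d$,
\begin{equation}\label{eq:last}
H_L(t,M)\le1/4.
\end{equation}
Moreover, every $(t+1)$-summary $M'$ satisfies
\begin{equation}\label{eq:nearmin}
F(t+1,M')-F(t,M)\ge-1-d/(4T).
\end{equation}

Put $\bc_\ell=\E[\bD_\ell\mid E_t,M]$ and $\bar\bw=\E[\bmu\mid E_t,M]\in\mathcal B$. Let $\bw$ be the nearest point of $\mathcal W$ to $\bar\bw$, with ties broken in a fixed order. Since $E_t$ contains $\bY_0$, we have $\E\norm{\bmu-\bar\bw}^2\le\E\norm{\bmu-\bY_0}^2\le ds^2$. Thus $\E\norm{\bmu-\bw}\le s\sqrt d+s\le2s\sqrt d$. For the same reason,
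\begin{equation}\label{eq:tele}
\bmu-\bar\bw=\sum_{\ell=1}^{L+1}(\bD_\ell-\bc_\ell).
\end{equation}

\noindent{\bf The error along the attacker's directions.}
The estimate does not use $S_{t+1},\dots,S_T$. So $(\omega,\bw,S')$ has the same law as $(\omega,\bw,S_{t+1})$, and we may take $\bz_a=\bz_a(\bw,S_{t+1})$. Adding the negatives of these vectors gives a list of length $2K$ and removes the absolute value in \eqref{eq:est}. Write $\Lambda=\log(2K)+d/T$, so that $\Lambda\ge\log2$.

Fix $\ell\le L+1$. Let $A$ be the first index maximizing $\bz_a\cdot(\bD_\ell-\bc_\ell)$, and put $M'=(M,A)$. The vector $\bz_A$ is a function of $(E_{t+1},M')$ and has norm at most one. Therefore
\begin{equation}\label{eq:gain}
\E\max_a\bz_a\cdot(\bD_\ell-\bc_\ell)
=\E\Big[\bz_A\cdot\big(\E[\bD_\ell\mid E_{t+1},M']-\bc_\ell\big)\Big]\le\sqrt{G_\ell},
\end{equation}
where $G_\ell=V_\ell(t+1,M')-V_\ell(t,M)$. The last step uses Cauchy--Schwarz and the orthogonality of martingale increments.

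Suppose first that $\ell\le L$. Then $A$ is a function of $(E_{t+1},M,\bY_{\ell-1},\bY_\ell)$, so $M'$ is a $(t+1)$-summary. In passing from $(t,M)$ to $(t+1,M')$:
\begin{itemize}
\item for $j\le\ell$, the entropy $H_j$ increases by at most $\log(2K)$;
\item for $j>\ell$, it does not increase, because $M$ and the conditioning variables determine $A$;
\item no $V_j$ decreases.
\end{itemize}
By \eqref{eq:nearmin},
\[
-1-\frac d{4T}\le2^{\ell+1}\log(2K)-\frac{2^\ell G_\ell}{16s^2}.
\]
Hence $G_\ell\le s^2(32\log(2K)+8+2d/T)\le44s^2\Lambda$.

For $\ell=L+1$, apply Lemma~\ref{lem:info} with $\sigma=s$, $X=M'$ and $\G$ generated by $(\omega,E_{t+1},\bY_1,\dots,\bY_{L-1})$. Together with \eqref{eq:last}, this gives
\[
G_{L+1}\le V_{L+1}(t+1,M')\le2s^2\big(\tfrac14+\log(2K)\big)\le3s^2\Lambda.
\]

Finally, sum \eqref{eq:gain} over $\ell$, and use \eqref{eq:tele} and $\norm{\bw-\bar\bw}\le s$. The left side of \eqref{eq:est} is at most $(L\sqrt{44}+\sqrt3)s\sqrt\Lambda+s\le10Ls\sqrt\Lambda$. \qed

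\subsection{Proof of Lemma~\ref{lem:minimax}}\label{app:minimax}

Let $\nu$ be the dominating measure. A randomized rule is a tuple of nonnegative functions in $L^\infty(\nu)$, one for each action, with sum one. These tuples form a convex weak-$*$ compact set, on which the risk at each parameter is affine and continuous.

For any finite set of parameters, the risk vectors therefore form a compact convex set. If this set missed the orthant in which all coordinates are at most $\alpha$, a separating hyperplane would give a prior under which every rule has average risk above $\alpha$. So the closed sets $\{\text{rules with risk at most }\alpha\text{ at }\omega\}$ have the finite intersection property. By compactness they have a common element. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We may assume $\delta\le r$, and it suffices to prove the bound $1/2-6\beta$. Put $B=\beta^{-1/2}$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $r,\delta,\beta$, but not on $c$, which is chosen last. Any proposal longer than $\varepsilon$ is replaced by $\bs0$.

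\medskip\noindent{\bf Small samples.}
The misclassification rate of $C$ at $\bmu$ is $(1-f_C(\bmu))/2$, where
\[
f_C(\bmu)=\tfrac12\E_{\bg}[C(\bmu+\bg)-C(-\bmu+\bg)].
\]
This function is odd and $1$-Lipschitz. Concentration on the sphere gives $\log\E e^{\lambda f_C(\bmu)}=O(\lambda^2/d)$ for each fixed $C$. For a trained $C$, the mutual information between $\bmu$ and $C$ is at most $nr^2/2$. The Donsker--Varadhan inequality then gives $\lambda\E f_C(\bmu)\le nr^2/2+O(\lambda^2/d)$, so $\E f_C(\bmu)\le O(\sqrt{n/d})$. Hence the attack $\bv=\bs0$ suffices when $n\le c_0d$, for a suitable constant $c_0\in(0,1)$.

Now assume $n>c_0d$ and $c\le c_0/2$. From $n\le cn^*$ we obtain
\begin{equation}\label{eq:range}
c_0d<n\le2cd\varepsilon^2\le d^2,
\end{equation}
and either $n\le4c\varepsilon\sqrt{dm}$ or $n\le4c\varepsilon^2\log(2K)$.

\medskip\noindent{\bf Any estimate is far from the signal.}
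Let $\tmu$ be any point on the sphere generated from the training set. By sufficiency, we may regard it as generated from the signed mean $\bs X\sim N(\bmu,\bs I_d/n)$. Outside an event of probability $\beta$, we have $\norm{\bs X}\le r_1:=r+B/\sqrt{c_0}$.

The conditional density of $\bs X$ is at most $(n/2\pi)^{d/2}$, and the ball of radius $r_1$ has volume at most $(2\pi er_1^2/d)^{d/2}$. A spherical cap of Euclidean radius $\tau$ has prior probability at most $(\tau/r)^{d-1}$. Integrating first over $\bmu$ and then over $\bs X$ gives
\[
\Pr\big[\norm{\bmu-\tmu}\le\kappa\sqrt{d/n}\big]
\le\beta+r_1\sqrt{en/d}\,\big(\sqrt e\,r_1\kappa/r\big)^{d-1}\le2\beta
\]
for a small constant $\kappa$, since $n\le d^2$. Write $\bDel=\bmu-\tmu$ and $q=\bmu\cdot\tmu$. We call the pair \emph{separated} if $\norm{\bDel}>\kappa\sqrt{d/n}$. For a separated pair, \eqref{eq:range} shows that both $r$ and $1/\norm{\bDel}$ are $O(\sqrt c\,\varepsilon)$.

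\medskip\noindent{\bf Reduction to constructing one vector.}
We will construct a random vector $\bu$, without using the test point, with two properties.
\begin{enumerate}
\item[(i)] Its conditional law given $(C,\bmu,\tmu)$ is reflected through the origin when $\bmu$ and $\tmu$ are exchanged.
\item[(ii)] For a separated pair, with conditional probability at least $1-4\beta$, the vector $\bv=y(\bu-\tmu)$ has norm at most $\varepsilon$, it is on the attacker's list, and
\begin{equation}\label{eq:fit}
|\bu\cdot\bmu-q|\le r\delta,\qquad|\bu\cdot\tmu+q|\le r\delta.
\end{equation}
\end{enumerate}
The first inequality in \eqref{eq:fit} says that $|\bv\cdot\bmu_0|\le\delta$. So $\bv$ is an admissible proposal with probability at least $1-6\beta$.

For a general rule, draw $\tmu$ from the posterior of $\bmu$ given $C$. Then $(\bmu,\tmu)$ is exchangeable given $C$, and by (i) the conditional law of $\bDel+\bu$ given $C$ is symmetric. Since $\bx+\bv=\bg+y(\bDel+\bu)$, the pair $(C,\bx+\bv)$ is independent of $y$. The classifier thus errs on $\bx+\bv$ with probability exactly $1/2$, and the attack rate is at least $1/2-6\beta$.

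For a linear rule, take instead $\tmu=r\bw/\norm{\bw}$, which requires no knowledge of the rule. By \eqref{eq:fit}, $\tmu\cdot(\bDel+\bu)\le-r^2+r\delta\le0$. So the classifier errs whenever $y\tmu\cdot\bg<0$, which has conditional probability $1/2$. If $\bw=\bs0$, the classifier is constant and any fixed $\tmu$ will do.

\medskip\noindent{\bf Construction from samples.}
Suppose $n\le4c\varepsilon\sqrt{dm}$. For small $c$ this forces $m\ge2$. Let $\bs X'$ and $\bs X''$ be the signed means of two disjoint sets of $k=\lfloor m/2\rfloor$ of the attacker's samples. Put
\[
h=r^2-q=\tfrac12\norm{\bDel}^2=\bmu\cdot\bDel=-\tmu\cdot\bDel .
\]
The attacker computes
\[
\hat h=r^2-\tmu\cdot\bs X''=h+\frac{r\gamma}{\sqrt k},\qquad
\lambda=\frac{r^2}{\hat h}-1,\qquad
\bu=\lambda(\bs X'-\tmu)=\lambda\Big(\bDel+\frac{\bg'}{\sqrt k}\Big).
\]
Here $\gamma$ and $\bg'$ are independent standard Gaussians, independent of $(C,\bmu,\tmu)$. As $h$ is symmetric in $\bmu$ and $\tmu$, property (i) holds.

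With probability at least $1-4\beta$, each of $|\gamma|$, $|\bg'\cdot\bmu|/r$, $|\bg'\cdot\tmu|/r$ and $\norm{\bg'}/\sqrt d$ is at most $B$. For a separated pair,
\[
\zeta:=\frac1{h\sqrt k}=O\Big(\frac n{d\sqrt m}\Big)=O\Big(\frac{c\,\varepsilon}{\sqrt d}\Big)=O(c).
\]
For small $c$, it follows that $\hat h=h(1+O(\zeta))$, $\lambda h=q+O(\zeta)$ and $|\lambda|=O(1/h)$. Therefore
\[
\bu\cdot\bmu=q+O(c),\qquad \bu\cdot\tmu=-q+O(c),\qquad
\norm{\bu}=O\big(1/\norm{\bDel}+\zeta\sqrt d\big)=O(\sqrt c\,\varepsilon).
\]
This gives (ii) when $c$ is small.

\medskip\noindent{\bf Construction from a list.}
Suppose $n\le4c\varepsilon^2\log(2K)$. The attacker draws independent vectors $\bu_a\sim N(\bs0,\sigma^2\bs I_d)$, with $\sigma=\varepsilon/(2B\sqrt d)\le1$, and lists the vectors $y(\bu_a-\tmu)$. For the analysis, let $\bu$ be the first $\bu_a$ satisfying
\begin{equation}\label{eq:pass}
|\bu_a\cdot(\bmu+\tmu)|\le r\delta,\qquad|\bu_a\cdot\bDel-2q|\le r\delta,
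\end{equation}
and let $\bu=\bs0$ if there is none. Property (i) holds, and \eqref{eq:pass} implies \eqref{eq:fit}.

The two inner products in \eqref{eq:pass} are independent, because $\bmu+\tmu$ is orthogonal to $\bDel$. Both have variance at most $4r^2$. For a separated pair, the second has variance $\Omega(\varepsilon^2/n)$. So, for small $c$, each candidate passes with probability at least
\[
\Omega(1)\,e^{-O(n/\varepsilon^2)}\ge\Omega\big((2K)^{-1/2}\big).
\]
Also $\log(2K)\ge c_0/(4c)$, so some candidate passes with probability at least $1-\beta$.

Given that one passes, the component of $\bu$ along $\bDel$ has length $O(1/\norm{\bDel})=O(\sqrt c\,\varepsilon)$. The orthogonal component has mean square at most $\sigma^2d$, since restricting a Gaussian coordinate to a centered interval lowers its second moment. By Markov's inequality, that component has length at most $\varepsilon/2$ with probability at least $1-\beta$. This gives (ii) when $c$ is small. \qed

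\subsection{Proof of Theorem~\ref{thm:bayes}}\label{app:bayes}

\noindent{\bf The prior.}
Put $D=2\lfloor d^{2/3}/4\rfloor$ and $J=\lfloor\sqrt D\rfloor$, so that $JD+1\le d$. For each $j\le J$, draw a codebook of $2^{D/2}$ independent $N(\bs0,\bs I_D)$ vectors. The codebooks are known to both sides and will be fixed at the end.

Independently for each $j$, let $\bs\xi_j$ be a uniform codeword from the $j$-th codebook with probability $1/2$, and a fresh $N(\bs0,\bs I_D)$ vector otherwise. Set
\[
\bmu=r\bs e_1+\bmu^\perp,\qquad\bmu^\perp=n^{-1/2}(0,\bs\xi_1,\dots,\bs\xi_J,0,\dots,0).
\]
The training data inform about $\bmu$ only through the blocks $\bt_j\sim N(\bs\xi_j,\bs I_D)$ of $\sqrt n$ times the signed mean. The posterior is a product over blocks.

Consider one block, with observation $\bt$. By Bayes' rule, its posterior gives relative weight $1$ to the distribution $N(\bt/2,\bs I_D/2)$, and relative weight
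\[
W(\bc)=\exp\big(\norm{\bt}^2/4-\norm{\bt-\bc}^2/2\big)
\]
to each codeword $\bc$. Call the block \emph{split} if $\norm{\bt}^2\le4D$, the total weight of its codewords is at most $5$, and some codeword has $W(\bc)\ge1$ and $\norm{\bc-\bt/2}^2\ge D/4$.

\medskip\noindent{\bf Some block is split with constant probability.}
Average over the codebooks, and condition on the block's parameter being a codeword $\bc$. Then $\log W(\bc)$ is a sum of $D$ independent, identically distributed, non-lattice variables with mean zero and finite variance $\sigma^2>0$. For such a sum, the probability of lying in $[0,1]$ is asymptotic to $(2\pi\sigma^2D)^{-1/2}$ \citep{Shepp}.

We also have $\bt\sim N(\bs0,2\bs I_D)$ and $\bc-\bt/2\sim N(\bs0,\bs I_D/2)$, so the two norm conditions fail with exponentially small probability. Given $(\bc,\bt)$, every other codeword has expected weight $2^{-D/2}$. Their total weight is thus at most $2$ with probability at least $1/2$, and $e+2<5$.

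Each block is therefore split with probability at least an absolute constant times $D^{-1/2}$. By independence, some block is split with probability at least an absolute constant $p_1>0$.

\medskip\noindent{\bf The attack.}
If no block is split, return $\bs0$. Otherwise take the first split block, with observation $\bt$, unknown parameter $\bs\xi$ and first qualifying codeword $\bc$. Put $\bs f=\bc-\bt/2$. Let $\bu$ equal $2r^2\sqrt n\,\bs f/\norm{\bs f}^2$ on this block, $-r(1+\bs f\cdot\bt/\norm{\bs f}^2)$ in the first coordinate, and zero elsewhere. Then
\[
\norm{\bu}\le4r^2\sqrt{n/D}+5r,\qquad
\bu\cdot\bmu=r^2Z,\quad\text{where }Z=\frac{2\bs f\cdot(\bs\xi-\bt/2)}{\norm{\bs f}^2}-1.
\]
If $\bs\xi=\bc$, then $Z=1$. Under the Gaussian part of the posterior, $Z$ has mean $-1$ and variance at most $8/D$. Both parts have posterior mass at least $1/6$. For large $d$, each of the events $|Z-1|\le\delta/r$ and $|Z+1|\le\delta/r$ thus has posterior probability at least $1/12$.

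The attacker draws a uniform sign $\chi$ and returns $\bv=\chi\bu-yr\bs e_1$. The assumptions give $n/D=O(c\varepsilon^2)$ and $\varepsilon\ge1/c$, so $\norm{\bv}\le\varepsilon$ for small $c$. Since $\bv\cdot\bmu=r^2(\chi Z-y)$, the perturbation is admissible when $|Z-\chi y|\le\delta/r$.

The perturbed point is $\bg+\chi\bu+y\bmu^\perp$. Replacing it by $\bg+\chi\bu$ changes the success probability by at most $\E\norm{\bmu^\perp}$, by the total variation bound for a Gaussian shift. After this replacement, condition on the training data, the classifier, $\bg$ and $\chi$. The prediction $\hat y$ is then fixed, $y$ is still uniform, and $\bmu$ independently follows its posterior. With probability at least $1/24$, we have both $y=-\hat y$ and $|Z-\chi y|\le\delta/r$.

Finally, restrict the prior to $\norm{\bmu^\perp}\le1$, keeping the same attack. By Markov's inequality this changes any probability by at most $\E\norm{\bmu^\perp}$. For given codebooks, the attack rate against every rule is therefore at least
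\[
\tfrac1{24}\Pr[\text{some block is split}]-2\E\norm{\bmu^\perp},
\]
with both terms computed under the unrestricted prior. The average of this expression over the codebooks is at least $p_1/24-2\sqrt{d/n}\ge p_1/48$ for small $c$. Fixing codebooks that attain this bound proves (a), with $p_0=p_1/48$.

For (b), the restricted prior of $(\bs\xi_j)_j$ is not supported on a hyperplane. Its posterior mean, as a function of $(\bt_j)_j$, has Jacobian equal to the posterior covariance, which is positive definite. This function is therefore injective. So the published posterior mean determines $(\bt_j)_j$, which is all that the attack uses from the training data. \qed

\end{document}
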